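\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remarks}[equation]{Remarks}
\newtheorem{examples}[equation]{Examples}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MTW}{\mathfrak{S}}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$\ \emph{#1}}

\title[The set of optimal plans]{A dichotomy for the set of optimal plans of the Monge-Kantorovich transport problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
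\keywords{Optimal transport, uniqueness, cyclical monotonicity, Ma-Trudinger-Wang condition, compact convex sets}
\subjclass[2020]{49Q22, 46A55, 28A35}

\begin{document}

\begin{abstract}
We study the convex set of all optimal transport plans between two arbitrary marginals, for a smooth twisted cost on mutually $c$-convex domains of dimension $d\ge2$. If $d=2$ and the weak Ma-Trudinger-Wang condition holds, a plan is the unique optimizer if and only if it is strictly cyclically monotone, and a finite-dimensional set of optimal plans is a polytope.

In every other case both statements fail, and \emph{every} metrizable compact convex set is affinely homeomorphic to the set of optimal plans between two atomless measures. This applies to the quadratic cost in $\R^3$, to the squared distance of the hyperbolic plane, and to $|x-y|^p$ in $\R^2$ for $p\neq1,2$.
\end{abstract}

\maketitle
\tableofcontents

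\section{Introduction}

Optimality criteria, such as those investigated by C.~L\'eonard in \cite{Leo06}, decide whether a given transport plan is optimal. They do not say whether it is the only optimal plan, nor what the set of all optimal plans looks like. We take up these two questions for smooth costs, with no restriction on the marginals. The outcome has two sides.
\begin{itemize}
\item In dimension two, under the curvature condition of Ma, Trudinger and Wang, the problem behaves like a finite one. Non-uniqueness is always witnessed by finite cycles, and this yields a necessary and sufficient condition for uniqueness.
\item As soon as the curvature condition fails at one point, or the dimension is at least three, the problem is \emph{universal}. With the cost held fixed, the set of optimal plans can be given any prescribed shape by a choice of the marginals.
\end{itemize}

\subsection*{The Monge-Kantorovich transport problem}
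Let $A,B\subset\R^d$ be compact and let $c$ be a continuous function on $A\times B$. For probability measures $\mu$ on $A$ and $\nu$ on $B$, write $P(\mu,\nu)$ for the set of probability measures on $A\times B$ with these marginals. The solutions of
\begin{equation}
\textsl{minimize }\int_{A\times B}c\,d\pi\ \textsl{ subject to }\pi\in P(\mu,\nu)\tag{$M\!K$}
\end{equation}
are the \emph{optimal plans}. They form a nonempty convex set $\Opt(\mu,\nu)$, which is compact and metrizable for the narrow topology.

\begin{definition}[Strictly cyclically $c$-monotone plan]
A set $M\subset A\times B$ is \emph{cyclically $c$-monotone} if
\[
\sum_{i=1}^n c(x_i,y_i)\le\sum_{i=1}^n c(x_{i+1},y_i),\qquad x_{n+1}:=x_1,
\]
for all $n\ge2$ and all $(x_1,y_1),\dots,(x_n,y_n)\in M$. It is \emph{strictly cyclically $c$-monotone} if, moreover, the inequality is strict whenever the $x_i$ are pairwise distinct and the $y_i$ are pairwise distinct. A plan has one of these properties if it is concentrated on a Borel set which has it.
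\end{definition}

We shall use the optimality criterion in the following classical form \cite[Theorem 5.10]{Vil}. For its extensions to rougher costs see \cite{Leo06,ST,BGMS}; the last paper shows that potentials may fail to exist when $c$ takes infinite values.

\begin{theorem}\label{classical}
Given $\mu$ and $\nu$, there are continuous functions $\varphi,\psi$ with $\varphi(x)=\min_y[c(x,y)-\psi(y)]$ and $\psi(y)=\min_x[c(x,y)-\varphi(x)]$ such that, for $\pi\in P(\mu,\nu)$, the following are equivalent: $\pi$ is optimal; $\pi$ is cyclically $c$-monotone; $\pi$ is concentrated on
\[
\Gamma:=\{\varphi\oplus\psi=c\}.
\]
\end{theorem}

\subsubsection*{Earlier results on uniqueness}
For the costs considered below, the optimal plan is unique when $\mu$ does not charge Lipschitz hypersurfaces \cite{GM,Vil}. At the other extreme, when $\mu$ and $\nu$ have finite supports, $\Opt(\mu,\nu)$ is a polytope, and a plan is the unique optimizer exactly when it is strictly cyclically $c$-monotone; see for instance \cite{Ford}.

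For general marginals, the absence of cycles remains necessary for uniqueness. This goes back to Bene\v s and \v St\v ep\'an \cite{BS}, Hestir and Williams \cite{HW}, and Bianchini and Caravenna \cite{BC}. It is not sufficient for general costs, as an irrational rotation shows \cite[Example 4.4]{AKM}. The known sufficient conditions add a hypothesis which excludes such recurrent behaviour: a measurable numbered limb system \cite{HW,AKM}, a measurable linear preorder \cite{BC}, or the scarcity of long chains, in the work of McCann and Rifford \cite{MR}.

Much less is known about the shape of $\Opt(\mu,\nu)$. Losert \cite{Los} found that extreme doubly stochastic measures can behave very differently from permutation matrices. De Loera and Onn \cite{DO} proved that transportation polytopes with \emph{three} indices represent all rational polytopes. Toneian \cite{Ton} represents the \emph{value} of any Borel minimization problem as a transport value, by building the objective function into a Borel cost.

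\subsubsection*{The dichotomy}
We work under the usual hypotheses of the regularity theory.
\begin{itemize}
\item[$(H_1)$] $A$ and $B$ are the closures of nonempty bounded open subsets of $\R^d$, $c$ is $C^\infty$ near $A\times B$, and $D^2_{xy}c$ is invertible on $A\times B$.
\item[$(H_2)$] For all $x\in A$ and $y\in B$, the maps $\nabla_xc(x,\cdot)$ on $B$ and $\nabla_yc(\cdot,y)$ on $A$ are injective and have convex images.
\end{itemize}
The Ma-Trudinger-Wang tensor \cite{MTW,Loe09,KM} is
\[
\MTW_{x,y}(\xi,\eta)=-\partial_s^2\partial_t^2\,c(x_s,y_t)\big|_{s=t=0}.
\]
Here $x_s$ and $y_t$ are smooth curves issued from $x$ and $y$ with velocities $\xi$ and $\eta$, such that at least one of the maps $s\mapsto\nabla_yc(x_s,y)$ and $t\mapsto\nabla_xc(x,y_t)$ is affine. The value does not depend on the choice of the curves. It is continuous in $(x,y)$ and quadratic in each of $\xi$ and $\eta$. The weak Ma-Trudinger-Wang condition is
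\begin{equation}
\MTW_{x,y}(\xi,\eta)\ge0\quad\text{whenever}\quad \xi\cdot D^2_{xy}c(x,y)\,\eta=0.\tag{MTW}
\end{equation}
It is known to govern the continuity of optimal maps between positive densities \cite{MTW,Loe09}. Our main result shows that it also governs the structure of non-uniqueness.

\begin{theorem}\label{main}
Assume $(H_1)$, $(H_2)$ and $d\ge2$.
\begin{enumerate}[(a)]
\item Suppose that $d=2$ and that {\rm(MTW)} holds on $A\times B$. Let $\mu,\nu$ be arbitrary.
\begin{enumerate}[(1)]
\item A plan $\pi\in P(\mu,\nu)$ is the unique optimal plan if and only if it is strictly cyclically $c$-monotone.
\item If $\Opt(\mu,\nu)$ is finite-dimensional, then it is a polytope and all optimal plans coincide outside a finite set. In particular, if $\mu$ or $\nu$ is atomless, $\Opt(\mu,\nu)$ is either a single point or infinite-dimensional.
\end{enumerate}
\item In all other cases, for every nonempty metrizable compact convex set $K$ there exist atomless $\mu,\nu$ such that $\Opt(\mu,\nu)$ is affinely homeomorphic to $K$. When $K$ is finite-dimensional, all these optimal plans are strictly cyclically $c$-monotone.
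\end{enumerate}
\end{theorem}

Part (b) is local and does not need $(H_2)$; see Theorem \ref{universal}.

\begin{examples}\
\begin{enumerate}
\item For $c=|x-y|^2$, part (a) applies to all compactly supported measures in $\R^2$, and part (b) applies in $\R^3$. For instance, there are two measures in $\R^3$ whose optimal plans form exactly a round disc.
\item In $\R^2$, the cost $|x-y|^p$ is universal for every $p>0$ other than $1$ and $2$. The curvature is computed in Appendix \ref{app-power}.
\item The squared distance is universal on every Riemannian manifold of dimension at least three. It is also universal on every surface with a point of negative curvature, because (MTW) fails there on the diagonal \cite{Loe09}. A small cap of the round two-sphere falls under (a), by \cite{Loe11}.
\end{enumerate}
\end{examples}

\begin{remarks}\
\begin{enumerate}[a.]
\item By (b), each of the properties (1) and (2) is \emph{equivalent} to the conjunction of $d=2$ and (MTW).
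\item In \cite{Leo06}, $(M\!K)$ is treated as an instance of an abstract convex problem, whose solution set is compact and convex. Part (b) is a converse at the level of solution sets: apart from metrizability, nothing more can be said about $(M\!K)$, even for the quadratic cost in $\R^3$.
\item Unless $K$ is a point, the marginals in (b) are necessarily singular.
\end{enumerate}
\end{remarks}

\subsection*{The strategy}
The difference of two optimal plans is a circulation on the bipartite graph $\Gamma$. Both parts of the theorem are deduced from abstract statements about circulations.

For (a), a strong form of Loeper's maximum principle shows that a circulation without finite cycles would travel along non-crossing curves of the plane. An argument of Poincar\'e-Bendixson type excludes this.

For (b), we first build a network on a Cantor set whose admissible circulations form a copy of $K$. Unwanted circulations are removed by stacking many copies of a finite graph, so that a given integer function on the edges becomes almost a gradient. This device is due to G.~Kun \cite{Kun}, who used it to remove \emph{all} circulations from a treeing. Here a prescribed family of circulations has to survive, and the graphs have to respect a linear order. The order is what allows us to realize the network, in a second step, as the contact set of two potentials for the given cost. Negative curvature is used to prevent the different parts of the network from touching each other.

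\subsection*{Outline of the paper}
Section \ref{sec-abstract} contains the statements of the two abstract results. Theorem \ref{main} is derived from them in Section \ref{sec-appl}, and they are proved in Section \ref{sec-proofs}. The appendices collect what we need about (MTW).

\subsection*{Notation}
We write $\varphi\oplus\psi(x,y)=\varphi(x)+\psi(y)$. The image of a measure $m$ by a map $f$ is $f_\#m$, and $\delta_{(x,y)}$ is a Dirac mass. Compact convex sets lie in Hausdorff locally convex spaces, and their dimension is that of their affine hull. The \emph{inner} points of an arc are its points other than the two endpoints.

\section{Two abstract results on circulations}\label{sec-abstract}

\subsection{Ordered networks}
All graphs are directed and may have multiple edges. An edge $e$ goes from $e^-$ to $e^+$. A \emph{tower} is a sequence of finite graphs $G_n=(V_n,E_n)$, $n\ge0$, where $G_0$ has one vertex and no edge, with the following properties.
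\begin{itemize}
\item[$(T_1)$] $V_{n+1}=V_n\times J_n$, where $J_n$ is a finite interval of integers.
\item[$(T_2)$] Each edge of $G_{n+1}$ is either a \emph{root}, which goes from some $(v,j)$ to $(v,j+1)$, or a \emph{child} of exactly one $e\in E_n$, which goes from some $(e^-,i)$ to some $(e^+,j)$.
\item[$(T_3)$] Each edge has at least two children. The pairs $(i,j)$ and $(i',j')$ attached to two distinct children of the same edge satisfy $(i-i')(j-j')>0$.
\end{itemize}
The compact space $V=\prod_nJ_n$ is ordered lexicographically. A \emph{strand} is a sequence $s=(e_n)_{n\ge n_0}$ in which $e_{n_0}\in E_{n_0}$ is a root and each $e_{n+1}$ is a child of $e_n$. The vertices $e_n^\pm$ determine its two ends $s^\pm\in V$.

Let $[e]$ be the set of strands passing through the edge $e$. It is a compact space for the product topology. The space $S$ of all strands is the countable disjoint union of the sets $[e]$, where $e$ is a root. By $(T_3)$,
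\begin{equation}\label{order}
\text{on each $[e]$, the maps $s\mapsto s^\pm$ are injective and induce the same order.}
\end{equation}
A \emph{circulation} is a finite signed measure on $S$ which has the same image under $s\mapsto s^-$ and under $s\mapsto s^+$.

\subsection{Statement of the abstract results}

\begin{theorem}[Universality of ordered networks]\label{network}
Let $K$ be a nonempty metrizable compact convex set. There are a tower, two finite atomless measures $m^+,m^-\ge0$ on $S$, and an affine bijection $k\mapsto\theta^k$ from $K$ onto
\[
\FF=\{\theta\text{ circulation};\ -m^-\le\theta\le m^+\}
\]
such that $k\mapsto\int g\,d\theta^k$ is continuous for every bounded Borel function $g$.
\end{theorem}

\begin{theorem}[Stationary non-crossing curves close up]\label{plane}
Let $T$ be a Borel automorphism of a standard Borel space $\Omega$ which preserves a probability measure. Let $(\omega,t)\mapsto\gamma_\omega(t)$ be a bounded Borel map from $\Omega\times[0,1]$ to $\R^2$ such that, for some constant $C$ and all $\omega,\omega'$:
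\begin{enumerate}[(i)]
\item $\gamma_\omega$ is injective and $C^2$, with $0<|\gamma_\omega'|\le C$ and $|\gamma_\omega''|\le C|\gamma_\omega'|$;
\item $\gamma_\omega(1)=\gamma_{T\omega}(0)$;
\item if $\gamma_{\omega'}$ passes through an inner point of $\gamma_\omega$, then $\gamma_{\omega'}=\gamma_\omega$ as parametrized arcs.
\end{enumerate}
Then $\gamma_{T^n\omega}(0)=\gamma_\omega(0)$ for some $\omega\in\Omega$ and some $n\ge1$.
\end{theorem}

\section{Application to the Monge-Kantorovich problem}\label{sec-appl}

\subsection{Statement of the results}
Given $\mu$ and $\nu$, let $\Gamma$ be as in Theorem \ref{classical}. For $n\ge2$, let $\CC_n$ be the Borel set of \emph{cycles} of $\Gamma$. These are the tuples $((x_i,y_i))_{1\le i\le n}$, with pairwise distinct $x_i$ and pairwise distinct $y_i$, whose $2n$ \emph{edges} $(x_i,y_i)$ and $(x_{i+1},y_i)$ belong to $\Gamma$. As before, $x_{n+1}=x_1$.

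A \emph{cyclic perturbation} of a measure $\pi\ge0$ is a nonzero measure $Q\ge0$ on some $\CC_n$ such that the sum of its $n$ marginals on $A\times B$ is at most $\pi$. Such perturbations are used in \cite{BGMS,BC}.

Theorem \ref{main} will follow from the next two results.

\begin{proposition}[Existence of finite cycles]\label{cycles}
Assume $(H_1)$, $(H_2)$, {\rm(MTW)} and $d=2$. Let $\rho\ne0$ be a finite signed measure on $\Gamma$ whose two marginals vanish. Then at least one of the following holds.
\begin{enumerate}[(i)]
\item Some cycle satisfies $\rho(\{(x_i,y_i)\})>0>\rho(\{(x_{i+1},y_i)\})$ for all $i$.
\item The positive part $\rho^+$ has an atomless cyclic perturbation.
\end{enumerate}
In both cases, $\rho^+$ has a cyclic perturbation.
\end{proposition}

\begin{theorem}[Local universality]\label{universal}
Let $c$ be $C^\infty$ near $(x_o,y_o)\in\R^d\times\R^d$. Assume that, at this point,
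\begin{itemize}
\item either $D^2_{xy}c$ has rank at least $3$,
\item or $d=2$, $D^2_{xy}c$ is invertible and {\rm(MTW)} fails.
\end{itemize}
Let $K$ be a nonempty metrizable compact convex set. Then there are atomless probability measures $\mu,\nu$, supported in arbitrarily small neighbourhoods of $x_o,y_o$, such that $\Opt(\mu,\nu)$ is affinely homeomorphic to $K$.
\end{theorem}

\subsection{Proof of Theorem \ref{main}}
We need a consequence of Kellerer's duality theorem, see \cite{Kel} and \cite[Proposition 2.1]{BGMS}. Let $\pi$ be a probability measure on a Polish space $Z$, and let $C\subset Z^n$ be Borel. If $C$ is null for every probability measure whose $n$ marginals equal $\pi$, then $C\cap(Z\setminus N)^n=\emptyset$ for some $\pi$-null Borel set $N$.

The next lemma holds for any continuous cost. Its first two statements are essentially in \cite{BC}.

\begin{lemma}\label{perturb}
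Let $\pi\in\Opt(\mu,\nu)$.
\begin{enumerate}[(a)]
\item $\pi$ is strictly cyclically $c$-monotone if and only if it has no cyclic perturbation.
\item If $\pi$ has a cyclic perturbation, it is not the only optimal plan.
\item If $\pi$ has an atomless cyclic perturbation, $\Opt(\mu,\nu)$ is infinite-dimensional.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Proof of (a).} For points of $\Gamma$, the cyclical monotonicity inequality is an equality exactly when all the $(x_{i+1},y_i)$ lie in $\Gamma$. So a set $M\subset\Gamma$ is strictly cyclically $c$-monotone if and only if $M^n\cap\CC_n=\emptyset$ for all $n$. If such a set carries $\pi$, a cyclic perturbation would be concentrated on $M^n\cap\CC_n$, which is impossible.

Conversely, suppose that there is no cyclic perturbation. Then $\CC_n$ is null for every probability measure with marginals $\pi$, since otherwise we could restrict this measure to $\CC_n$ and divide it by $n$. Kellerer's theorem provides null sets $N_n$, and we take $M=\Gamma\setminus\bigcup_nN_n$.

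\step{Proof of (b).} Let $Q$ be a cyclic perturbation. The $2n$ edges of a cycle are distinct, and $A\times B$ has a countable base. After restricting $Q$ to a set of positive measure, we may therefore assume that there is an open set $U$ such that, for $Q$-almost every cycle, $(x_1,y_1)$ lies in $U$ and no other edge does. For a Borel set $E\subset U$, put
\[
\pi_E=\pi+\int_{\{(x_1,y_1)\in E\}}\sum_{i=1}^n\big(\delta_{(x_{i+1},y_i)}-\delta_{(x_i,y_i)}\big)\,dQ.
\]
This is an element of $P(\mu,\nu)$ concentrated on $\Gamma$, so it is optimal. On $U$ we have $\pi-\pi_E=\mathbf 1_E\,Q_1$, where $Q_1\neq0$ is the first marginal of $Q$. Hence $\pi_U\ne\pi$.

\step{Proof of (c).} Let $D$ be the countable set of atoms of $\pi$. As $Q(D^n)=0$, we may relabel cyclically and restrict $Q$ so that $(x_1,y_1)\notin D$ almost everywhere. Now proceed as in (b). The measure $Q_1$ is atomless, so the measures $\mathbf 1_EQ_1$ span an infinite-dimensional space.
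\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\step{Proof of (a-1).} A unique optimal plan is strictly cyclically $c$-monotone by Lemma \ref{perturb}. Conversely, let $\pi$ be strictly cyclically $c$-monotone. It is optimal by Theorem \ref{classical}. If $\pi'\ne\pi$ were also optimal, Proposition \ref{cycles} would give a cyclic perturbation of $(\pi-\pi')^+\le\pi$. This contradicts Lemma \ref{perturb}-a.

\step{Proof of (a-2).} Take $\pi_o$ in the relative interior of $\Opt(\mu,\nu)$, and let $L$ be the linear span of $\Opt(\mu,\nu)-\pi_o$. For every $\rho\in L$, the measure $|\rho|$ is bounded by a multiple of $\pi_o$.

Consider the bipartite graph whose edges are the atoms of $\pi_o$. The alternating sum of the Dirac masses along any of its cycles belongs to $L$. These sums span a subspace $L_o\subset L$. Since $L_o$ is finite-dimensional, the union $Z$ of all these cycles is a finite set of edges.

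Fix a spanning forest $Z_o$ of $Z$ and let $\rho\in L$. Subtracting multiples of the fundamental cycles, we obtain $\rho'\in\rho+L_o$ which vanishes on $Z\setminus Z_o$. The atoms of $|\rho'|$ are atoms of $\pi_o$ and contain no cycle. If $\rho'\ne0$, Proposition \ref{cycles} therefore gives an atomless cyclic perturbation of $(\rho')^+$. After scaling, it is one of $\pi_o$, which contradicts Lemma \ref{perturb}-c.

Thus $L=L_o$, and all optimal plans agree outside $Z$. The compact set $\Opt(\mu,\nu)$ is cut out of $\pi_o+L_o$ by the finitely many inequalities $\pi(\{z\})\ge0$, $z\in Z$, so it is a polytope. If $\mu$ or $\nu$ is atomless, then $Z=\emptyset$.

\step{Proof of (b).} If (MTW) fails somewhere on $A\times B$, then by continuity it fails at an interior point. So Theorem \ref{universal} always applies at some interior point, and provides $\mu$ and $\nu$. Since $\mu$ is atomless, so is every cyclic perturbation of an optimal plan. If $K$ is finite-dimensional, there is none by Lemma \ref{perturb}-c, and we conclude with Lemma \ref{perturb}-a.
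\end{proof}

\subsection{Finite cycles: proof of Proposition \ref{cycles}}
A \emph{$c$-segment focused at $x$} is a curve $(y_t)_{0\le t\le1}$ in $B$ along which $\nabla_xc(x,y_t)$ is affine. By $(H_1)$ and $(H_2)$, any two points of $B$ are joined by exactly one such curve, and it is smooth. The $c$-segments in $A$ are defined symmetrically. Put
\[
\Gamma_x=\{y;(x,y)\in\Gamma\},\qquad\Gamma^y=\{x;(x,y)\in\Gamma\}.
\]
These sets are compact and nonempty. We say that $\Gamma_x$ is an \emph{arc} if it is the image of a nonconstant $c$-segment focused at $x$.

\begin{lemma}\label{sections}
Under the assumptions of Proposition \ref{cycles}:
\begin{enumerate}[(a)]
\item for all but countably many $x$, the set $\Gamma_x$ is a point or an arc;
\item if two arcs $\Gamma_x$ and $\Gamma_{x'}$ meet at an inner point of one of them, they are equal.
\end{enumerate}
The same statements hold for the sets $\Gamma^y$.
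\end{lemma}

\begin{proof}
Let $\sigma=c-\varphi\oplus\psi\ge0$, and let $(y_t)$ be a $c$-segment focused at $x$. By Lemma \ref{maxprinciple}, for every $x'\in A$ the function
\[
g(t)=\sigma(x,y_t)-\sigma(x',y_t)
\]
is constant if it attains its maximum in $(0,1)$.

\step{Proof of (a).} Let $y_0,y_1\in\Gamma_x$ and $t\in(0,1)$, and choose $x'\in\Gamma^{y_t}$. Since $g(0)\le0$ and $g(1)\le0$, we have $\sigma(x,y_t)=g(t)\le0$. So the image of $\Gamma_x$ under $\nabla_xc(x,\cdot)$ is a compact convex subset of $\R^2$. Hence $\Gamma_x$ is a point, an arc, or a set with nonempty interior.

If $\Gamma_x\cap\Gamma_{x'}$ contains a nonempty open set, then $c(x,\cdot)-c(x',\cdot)$ is constant on it, and $x=x'$ by $(H_2)$. The interiors are thus pairwise disjoint, and only countably many are nonempty.

\step{Proof of (b).} Let $(y_t)$ parametrize $\Gamma_x$, and suppose that $y_{t_o}\in\Gamma_{x'}$ with $0<t_o<1$. Then $g(t)=-\sigma(x',y_t)$ attains its maximum $0$ at $t_o$. So $g=0$ and $\Gamma_x\subset\Gamma_{x'}$. It follows that $y_{t_o}$ is also an inner point of $\Gamma_{x'}$, and the reverse inclusion is obtained in the same way.

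The hypotheses are symmetric in $x$ and $y$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cycles}]
We may assume that $\rho^+$ and $\rho^-$ are probability measures. They have the same marginals. Using their disintegrations alternately, we construct a stationary Markov chain $\omega=(x_i,y_i)_{i\in\Z}$, with law $\PP$, in which $(x_i,y_i)$ has law $\rho^+$ and $(x_{i+1},y_i)$ has law $\rho^-$. Let $D$ be a Borel set with $\rho^+(D)=1$ and $\rho^-(D)=0$. Almost surely,
\begin{equation}\label{chain}
(x_i,y_i)\in\Gamma\cap D\quad\text{and}\quad(x_{i+1},y_i)\in\Gamma\setminus D\quad\text{for all }i.
\end{equation}
In particular $x_{i+1}\ne x_i$ and $y_{i+1}\ne y_i$. A \emph{repetition} is an equality $x_{i+n}=x_i$ or $y_{i+n}=y_i$ with $n\ge1$.

\step{Case 1: a repetition occurs with positive probability.} Consider one with minimal $n$; then $n\ge2$. By stationarity, there are an integer $n\geq2$ and an event of positive probability on which $x_1,\dots,x_n$ are distinct, $y_1,\dots,y_n$ are distinct, and $x_{n+1}=x_1$ or $y_n=y_0$. On this event, $(x_1,y_n)$ equals $(x_{n+1},y_n)$ or $(x_1,y_0)$, so that $((x_i,y_i))_{1\le i\le n}$ is a cycle.

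Let $Q$ be $1/n$ times the distribution of this cycle on the event. It is a cyclic perturbation of $\rho^+$. If it is atomless, (ii) holds. If it has an atom, the edges of this atom are alternately atoms of $\rho^+$ and of $\rho^-$, so (i) holds.

\step{Case 2: almost surely there is no repetition, and $\PP((x_0,y_1)\in\Gamma)>0$.} By Poincar\'e's recurrence theorem, the laws of $x_0$ and $y_0$ are atomless. On the event $\{(x_0,y_1)\in\Gamma\}$, the pair $((x_0,y_0),(x_1,y_1))$ is a cycle. Half of its distribution on this event is an atomless cyclic perturbation of $\rho^+$.

\step{Case 3: almost surely there is no repetition, and $(x_i,y_{i+1})\notin\Gamma$ for all $i$.} We show that this is impossible. The laws of $x_0$ and $y_0$ are again atomless. Since $\Gamma_{x_i}\ni y_{i-1},y_i$ and $\Gamma^{y_i}\ni x_i,x_{i+1}$, Lemma \ref{sections}-a shows that all these sets are almost surely arcs. Let $\Omega$ be a shift-invariant Borel set of full measure on which this property, \eqref{chain} and the two properties defining Case 3 all hold. Let $T$ be the shift.

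Take $\omega\in\Omega$. The arcs $\Gamma_{x_i}$ and $\Gamma_{x_{i+1}}$ both contain $y_i$, and only the second one contains $y_{i+1}$. By Lemma \ref{sections}-b, $y_i$ is an endpoint of both. Likewise $\Gamma^{y_i}$ and $\Gamma^{y_{i+1}}$ both contain $x_{i+1}$, and only the first one contains $x_i$. Therefore
\begin{equation}\label{ends}
\Gamma_{x_i}\text{ has endpoints }y_{i-1},y_i,\qquad\Gamma^{y_i}\text{ has endpoints }x_i,x_{i+1}.
\end{equation}

Let $\gamma_\omega$ be the $c$-segment from $x_0$ to $x_1$ focused at $y_0$. Its image is $\Gamma^{y_0}$, and it depends continuously on $(x_0,x_1,y_0)$. We check the hypotheses of Theorem \ref{plane}. Differentiating the affine map $t\mapsto\nabla_yc(\gamma_\omega(t),y_0)$ twice gives $0<|\gamma_\omega'|\le C$ and $|\gamma_\omega''|\le C|\gamma_\omega'|^2$, which proves (i). Hypothesis (ii) is clear.

For (iii), suppose that $\gamma_{\omega'}$ passes through an inner point of $\gamma_\omega$, where $\omega'=(x_i',y_i')_{i\in\Z}$. By Lemma \ref{sections}-b the two arcs have the same image, so $\{x_0',x_1'\}=\{x_0,x_1\}$. By \eqref{ends}, $y_0'$ is then an endpoint of $\Gamma_{x_1}$, that is $y_0'\in\{y_0,y_1\}$. As $(x_0,y_0')\in\Gamma$ and $(x_0,y_1)\notin\Gamma$, we get $y_0'=y_0$. Finally $(x_0',y_0)\in D$ and $(x_1,y_0)\notin D$, so $x_0'=x_0$ and $x_1'=x_1$. Hence $\gamma_{\omega'}=\gamma_\omega$.

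Theorem \ref{plane} now yields a sequence in $\Omega$ with a repetition, a contradiction.
\end{proof}

\subsection{Universality: a normal form}
We turn to Theorem \ref{universal}. Optimal plans are not affected by changing coordinates separately in $x$ and in $y$, or by adding to $c$ a function of $x$ and a function of $y$. We may also restrict $x$ and $y$ to submanifolds. We claim that these operations reduce the problem to a cost defined near the origin of $\R^2\times\R^2$, of the form
\begin{equation}\label{normal}
c(x,y)=-x\cdot y+R(x,y),\qquad R=O(|x|^2|y|^2),\qquad\partial_{x_1}^2\partial_{y_2}^2R(0,0)>0.
\end{equation}

Suppose first that $D^2_{xy}c$ is invertible. Use $\nabla_yc(x,y_o)$ and $\nabla_xc(x_o,y)$, centred at their base values, as coordinates for $x$ and $y$. Subtract $c(x,y_o)+c(x_o,y)-c(x_o,y_o)$ from $c$. The new cost vanishes when $x=0$ or $y=0$, and both $\nabla_yc(\cdot,0)$ and $\nabla_xc(0,\cdot)$ are linear. It is thus a nondegenerate bilinear form plus $O(|x|^2|y|^2)$.

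If $d=2$ and (MTW) fails at $(\xi,\eta)$, then $\xi$ and $\eta$ are orthogonal for this form. Choose bases $(\xi,\xi')$ and $(\eta',\eta)$ in which the form is $-x\cdot y$. This gives \eqref{normal}.

If the rank is at least $3$, first restrict to three-dimensional subspaces on which $D_{xy}^2c$ is invertible, and write $c=-x\cdot y+R$ as above. Then restrict to the surfaces $x_3=x_1^2$ and $y_3=-My_2^2$. In the variables $(x_1,x_2)$ and $(y_1,y_2)$, the cost has the same form, and the fourth derivative in \eqref{normal} has increased by $4M$. It is positive for large $M$, which proves the claim.

From now on we write $y=(q,b)$, and we call the line $\{q=0\}$ the \emph{spine}. For $x$ near $0$, the function $b\mapsto c(x,(0,b))+b^2$ has a unique critical point $\beta(x)$ near $0$. Put
\[
\varphi(x)=c(x,(0,\beta(x)))+\beta(x)^2,\qquad a(x)=-\partial_qc(x,(0,\beta(x))).
\]
We have $(a,\beta)=(x_1,x_2/2)+O(|x|^2)$, with exact equality when $x_2=0$. We use $(a,\beta)$ as coordinates for $x$.

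If the point $y=(q,b)$ is given the potential $h-b^2$, the slack in the dual constraint is
\[
\sigma(x;y,h):=c(x,y)-\varphi(x)+b^2-h.
\]
By Taylor's formula,
\begin{equation}\label{slack}
\sigma(x;y,h)=\Lambda(a,\beta,b)(b-\beta)^2-qa-h+q(b-\beta)R_1+q^2R_2,
\end{equation}
where $\Lambda$ is smooth and $R_1,R_2$ are smooth functions of $(a,\beta,q,b)$. Moreover
\[
\Lambda(a,0,0)=1+\tfrac12\,\partial_{y_2}^2R((a,0),0).
\]
So at the origin $\Lambda=1$, $\partial_a\Lambda=0$ and $\partial_a^2\Lambda>0$. Fix $r\in(0,1)$, as small as we wish, such that all these functions are defined on a neighbourhood of $\{|a|,|\beta|,|q|,|b|\le r\}$ and satisfy there
\begin{equation}\label{Lambda}
\Lambda\ge\tfrac12,\qquad|\partial_a\Lambda|\le1,\qquad\partial_a^2\Lambda>0.
\end{equation}

\subsection{Universality: joining two pieces of the spine}
By \eqref{slack}, a point $(0,b)$ of the spine, with $h=0$, is in contact with exactly those $x$ for which $\beta=b$. The next lemma joins two short pieces of the spine, according to an arbitrary increasing correspondence, by paths of contacts
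\[
(0,\beta^-)\ \longleftrightarrow\ x^-\ \longleftrightarrow\ z\ \longleftrightarrow\ x^+\ \longleftrightarrow\ (0,\beta^+).
\]
These paths only use a prescribed interval $I$ of values of $a$. Statement (b), which rests on the strict convexity in \eqref{Lambda}, will ensure that paths using disjoint intervals do not interact.

\begin{lemma}\label{wire}
Let $I\subset(0,r)$ be a nonempty open interval. There exists $\kappa=\kappa(I)\in(0,r/4)$ with the following property. Let $|b_o|\le r/2$ and $0<\delta\le\kappa$. Let $\beta^\pm:[0,1]\to\R$ be continuous and strictly increasing, with $|\beta^\pm-(b_o\pm\delta)|\le\kappa\delta$. Then there are continuous maps
\[
a^\pm:[0,1]\to I,\qquad z:[0,1]\to[-r,r]^2,\qquad h:[0,1]\to\R
\]
such that, with $x^\pm=(a^\pm,\beta^\pm)$, we have for all $s,t\in[0,1]$:
\begin{enumerate}[(a)]
\item $\sigma(x^\pm(s);z(t),h(t))\ge0$, with equality if and only if $s=t$;
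\item $\sigma((a,\beta);z(t),h(t))>0$ if $a\in[0,r]\setminus I$, $|\beta|\le r$ and $|\beta-b_o|\ge(1-\kappa)\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The property persists when $\kappa$ decreases. By compactness, it is enough to find a $\kappa$ which works for all $b_o$ near a given $b_*\in[-r/2,r/2]$.

\step{Rescaling.} Substitute $(b_o+\delta\beta,\ b_o+\delta b,\ \delta^2q,\ \delta^2h)$ for $(\beta,b,q,h)$, and put $\zeta=(b,q,h)$. In the new variables $|\beta^\pm\mp1|\le\kappa$, and $F=\sigma/\delta^2$ is
\[
F(a,\beta,\zeta)=\Lambda(a,b_o+\delta\beta,b_o+\delta b)(b-\beta)^2-qa-h+\delta q(b-\beta)R_1+\delta^2q^2R_2.
\]
This is smooth in all the variables, including the parameters $(b_o,\delta)$, which we omit from the notation. For $(b_o,\delta)=(b_*,0)$ it reduces to
\[
F_*=L(a)(b-\beta)^2-qa-h,\qquad L:=\Lambda(\cdot,b_*,b_*).
\]
Choose $a_*^+<a_*^-$ in $I$. Let $\ell(a)=q_*a+h_*$ be the affine function which agrees with $L$ at these two points, and put $\zeta_*=(0,q_*,h_*)$. By \eqref{Lambda}, $|q_*|\le1$. The function $F_*(\cdot,\pm1,\zeta_*)=L-\ell$ is positive outside $[a_*^+,a_*^-]$. Its derivative is negative at $a_*^+$ and positive at $a_*^-$.

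Below, $\zeta$ ranges over a ball $\mathcal N$ around $\zeta_*$. We shall shrink $\mathcal N$, $\kappa$ and the range of $b_o$ finitely many times. By the implicit function theorem, there are intervals $I^\pm\subset I$ around $a_*^\pm$ and smooth functions $\alpha^\pm(\beta,\zeta)\in I^\pm$, defined for $|\beta\mp1|\le\kappa$ and $\zeta\in\mathcal N$, such that
\begin{equation}\label{sign}
F(a,\beta,\zeta)\text{ has the sign of }\pm(\alpha^\pm(\beta,\zeta)-a)\quad\text{for }a\in I^\pm.
\end{equation}

\step{A vector field.} At the two base points $(a_*^\pm,\pm1,\zeta_*)$, the vectors $\nabla_\zeta F_*=(-2L\beta,-a,-1)$ are linearly independent. Since $\nabla_\zeta\alpha^\pm=-\nabla_\zeta F/\partial_aF$, a cross product gives a smooth nonvanishing field $Z(\beta^-,\beta^+,\zeta)\in\R^3$ with
\begin{equation}\label{kernel}
Z\cdot\nabla_\zeta\alpha^-(\beta^-,\zeta)=Z\cdot\nabla_\zeta\alpha^+(\beta^+,\zeta)=0.
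\end{equation}
Solving these two equations at the base values, we can normalize $Z$ so that its base value is
\[
Z_*=(v,1,v'),\qquad v=\frac{a_*^--a_*^+}{2\,(L(a_*^-)+L(a_*^+))}\in(0,\tfrac12),
\]
for some real $v'$. Put $G(a,\beta)=Z_*\cdot\nabla_\zeta F_*(a,\beta,\zeta_*)=-2L(a)\beta v-a-v'$. It vanishes at the two base points. Using $\partial_\beta\alpha^\pm=-\partial_\beta F/\partial_aF$, we find at these points
\begin{align*}
(\partial_aF_*)^2\;Z_*\cdot\partial_\beta\nabla_\zeta\alpha^\pm
&=\partial_\beta F_*\,\partial_aG-\partial_aF_*\,\partial_\beta G\\
&=2L\beta\,(-2L'\beta v-1)+2Lv\,(L'-q_*)\\
&=-2L\,\big[\beta+v(L'+q_*)\big],\qquad\beta=\pm1.
\end{align*}
Now $|v(L'+q_*)|<1$. After shrinking, we therefore have
\begin{equation}\label{twist}
\pm\,Z(\beta^-,\beta^+,\zeta)\cdot\partial_\beta\nabla_\zeta\alpha^\pm(\beta,\zeta)<0
\end{equation}
whenever $\zeta\in\mathcal N$ and $|\beta^-+1|$, $|\beta^+-1|$, $|\beta\mp1|$ are at most $\kappa$.

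Let $\zeta(t)$ solve
\[
\zeta'(t)=\lambda\,Z(\beta^-(t),\beta^+(t),\zeta(t)),\qquad\zeta(0)=\zeta_*,
\]
where $\lambda>0$ is so small that $\zeta(t)$ stays in the final ball $\mathcal N$ for $t\in[0,1]$. Put $a^\pm(t)=\alpha^\pm(\beta^\pm(t),\zeta(t))$, and let $(z(t),h(t))$ be the point $\zeta(t)$ written in the original variables. For small $\kappa$, $z(t)\in[-r,r]^2$.

\step{Proof of (a).} Fix $s$ and let $g(t)=\pm\alpha^\pm(\beta^\pm(s),\zeta(t))$. By \eqref{kernel},
\[
g'(t)=\pm\,\zeta'(t)\cdot\big[\nabla_\zeta\alpha^\pm(\beta^\pm(s),\zeta(t))-\nabla_\zeta\alpha^\pm(\beta^\pm(t),\zeta(t))\big].
\]
By \eqref{twist} and the mean value theorem, $g'(t)$ has the sign of $\beta^\pm(t)-\beta^\pm(s)$, which is that of $t-s$. So $g$ has a strict global minimum at $s$. By \eqref{sign}, $F(a^\pm(s),\beta^\pm(s),\zeta(t))$ has the sign of $g(t)-g(s)$.

\step{Proof of (b).} On the range considered, $F\ge\frac12(b-\beta)^2-C(1+|b-\beta|)$, with $C$ independent of $\zeta\in\mathcal N$ and of the parameters. So there is a fixed $M>1$ such that $F>0$ for $|\beta|\ge M$. On the compact set $\{a\in[0,r]\setminus I,\ 1\le|\beta|\le M\}$ we have
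\[
F_*(a,\beta,\zeta_*)\ge L(a)-\ell(a)>0.
\]
After a last shrinking, $F>0$ for $a\in[0,r]\setminus I$, $1-\kappa\le|\beta|\le M$ and $\zeta\in\mathcal N$.
\end{proof}

\subsection{Universality: completing the proof of Theorem \ref{universal}}
If $K$ is a point, let $\beta$ be uniformly distributed on $[-r,r]$, and let $\mu$ and $\nu$ be the laws of $x=(0,\beta)$ and $y=(0,\beta)$. By \eqref{slack}, the coupling $b=\beta$ is the only optimal plan.

Otherwise, take the tower and the measures $m^\pm$ of Theorem \ref{network}. Then $m:=m^++m^-$ is not zero.

\step{Placing the vertices on the spine.} Assign to the countably many roots $e$ pairwise disjoint nonempty open intervals $I_e\subset(0,r)$. We define inductively, for $v\in V_n$, pairwise disjoint compact intervals $\Delta_v$ with centres $b_v$. For $n=0$ take $[-r/2,r/2]$. Then put
\[
\Delta_{(v,j)}=[\,b_v+2j\delta_n-\delta_n^2,\ b_v+2j\delta_n+\delta_n^2\,],\qquad v\in V_n,\ j\in J_n.
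\]
Here $\delta_n\in(0,2^{-n})$ is so small that $\Delta_{(v,j)}\subset\Delta_v$, and that $\delta_n\le\kappa(I_e)$ for all roots $e\in E_{n+1}$. These nested intervals define a continuous strictly increasing map $\iota:V\to[-r/2,r/2]$. For a strand $s$, put $y^\pm(s)=(0,\iota(s^\pm))$.

\step{Placing the strands.} Let $e\in E_{n+1}$ be a root from $(v,j)$ to $(v,j+1)$. Put $\delta=\delta_n$ and $b_o=b_v+(2j+1)\delta$. Then $|\iota(s^\pm)-(b_o\pm\delta)|\le\delta^2$ for $s\in[e]$, and
\begin{equation}\label{gap}
|\iota(\cdot)-b_o|\ge\delta-\delta^2\ge(1-\kappa(I_e))\,\delta\quad\text{on all of }V.
\end{equation}
By \eqref{order}, the compact set $\{(\iota(s^-),\iota(s^+));s\in[e]\}$ is the graph of a strictly increasing function. Linear interpolation across its gaps produces a curve $(\beta^-,\beta^+)$ to which Lemma \ref{wire} applies, with $I=I_e$. Restricting the resulting maps to the parameters which correspond to strands, we get continuous maps $x^\pm,z,h$ on $[e]$.

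Doing this for every root defines $x^\pm,z,h$ on $S$. The maps $x^-$ and $x^+$ are injective and have disjoint images, because the coordinate $a$ determines the root, and then $\beta$ determines the sign and the strand.

\step{The contact set.} Let $X=x^-(S)\cup x^+(S)$. On $X$, for every strand $s$:
\begin{itemize}
\item[-] $\sigma(\cdot\,;z(s),h(s))$ is nonnegative and vanishes exactly at $x^-(s)$ and $x^+(s)$. For points attached to the root of $s$, this is Lemma \ref{wire}-a. For the other points, it follows from Lemma \ref{wire}-b and \eqref{gap}.
\item[-] $\sigma(\cdot\,;y^\pm(s),0)$ is nonnegative and vanishes exactly where $\beta=\iota(s^\pm)$, in particular at $x^\pm(s)$.
\end{itemize}
In each case the zero set is the set of minimizers of $c(\cdot,y)-\varphi$ on $X$, so it depends only on the point $y$. Consequently $z$ is injective. Moreover $z(S)$ does not meet $y^-(S)\cup y^+(S)$, since $x^-(s)$ and $x^+(s)$ have different coordinates $\beta$.

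We may thus define a function on the $\sigma$-compact set $Y=z(S)\cup y^-(S)\cup y^+(S)$ by $\psi(q,b)=h-b^2$, where $h=h(s)$ at $z(s)$ and $h=0$ at $y^\pm(s)$. It is bounded and Borel. On $X\times Y$ we have $\varphi\oplus\psi\le c$. The set $\Gamma$ where equality holds is the disjoint union of the images of the four continuous injections
\[
(x^-,y^-),\qquad(x^-,z),\qquad(x^+,z),\qquad(x^+,y^+)
\]
defined on $S$.

\step{The marginals.} Put
\[
\mu=x^-_\#m+x^+_\#m,\qquad\nu=z_\#m+y^-_\#m^-+y^+_\#m^+.
\]
Both measures have mass $2m(S)$, which we normalize to $1$. They are atomless, because $m$ is atomless and all the maps involved are countable-to-one.

A measure $\pi\ge0$ on $\Gamma$ amounts to four measures $p_1,\dots,p_4\ge0$ on $S$, taken in the order above. It has marginals $\mu$ and $\nu$ if and only if
\[
p_1+p_2=p_2+p_3=p_3+p_4=m,\qquad y^-_\#p_1+y^+_\#p_4=y^-_\#m^-+y^+_\#m^+.
\]
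With $\theta=p_1-m^-$, the first equations read $p_1=p_3=m^-+\theta$ and $p_2=p_4=m^+-\theta$. The last one reads $y^-_\#\theta=y^+_\#\theta$. So the plans in $P(\mu,\nu)$ which are concentrated on $\Gamma$ are in affine bijection with the nonempty set $\FF$.

Every plan in $P(\mu,\nu)$ costs at least $\int\varphi\,d\mu+\int\psi\,d\nu$, with equality exactly when it is concentrated on $\Gamma$. The plans just described are therefore the optimal ones. Composing with $k\mapsto\theta^k$, we obtain a narrowly continuous affine bijection from $K$ onto $\Opt(\mu,\nu)$. It is a homeomorphism since $K$ is compact.\qed

\section{The proofs of the results of Section \ref{sec-abstract}}\label{sec-proofs}

\subsection{Preliminary results for Theorem \ref{network}}
Fix $k_o\in K$. The space of continuous affine functions on $K$ which vanish at $k_o$ is separable for the uniform norm $\|\cdot\|$. Let $\HH$ be a countable dense $\Q$-linear subspace of it. It separates the points of $K$.

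\begin{lemma}\label{states}
Let $t:\HH\to\R$ be $\Q$-linear, with $t(g)\le\max_Kg$ for all $g\in\HH$. Then there is $k\in K$ such that $t(g)=g(k)$ for all $g\in\HH$.
\end{lemma}

\begin{proof}
Take $g_1,\dots,g_n\in\HH$. The inequality $\sum\lambda_it(g_i)\le\max_K\sum\lambda_ig_i$ holds for rational $\lambda_i$, hence for real ones. By separation in $\R^n$, the point $(t(g_i))_i$ belongs to the compact convex set $(g_1,\dots,g_n)(K)$. So the closed sets $\{g=t(g)\}$, $g\in\HH$, have the finite intersection property.
\end{proof}

Let $f$ be a function on the edges of a finite graph, with values in $\HH$ or in $\R$. Put
\[
\partial f(v)=\sum_{e^+=v}f_e-\sum_{e^-=v}f_e.
\]
We call $f$ a \emph{flow} if $\partial f=0$. A \emph{relation} of $f$ is a family of integers $(w_e)$ with $\sum_ew_ef_e=0$. Connectedness refers to the underlying undirected graph.

The next lemma builds one floor of the tower. It lifts the flow $f$ and turns the relation $w$ into the gradient of a height function, except on edges which carry very little.

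\begin{lemma}\label{floor}
Let $G=(V,E)$ be a finite connected graph and $f$ an $\HH$-valued flow on it. Let $w$ be a relation of $f$, $g\in\HH$ and $\varepsilon>0$. There are a connected graph $G'$, related to $G$ as in $(T_1)$--$(T_3)$, an $\HH$-valued flow $f'$ on $G'$, and an integer $N\ge1$ with the following properties.
\begin{enumerate}[(a)]
\item Each $e\in E$ has $N$ \emph{regular} children. They go from $(e^-,j)$ to $(e^+,j+w_e)$, $1\le j\le N$, and each of them carries $f_e/N$.
\item The other children of $e$ join two vertices with the same index $j$, and the values they carry add up to $0$.
\item The sum of the $\|f'_{e'}\|$ over all non-regular edges of $G'$, roots included, is at most $\varepsilon$. Moreover $\|f'_{e'}\|\le\varepsilon$ for every edge $e'$.
\item Some root carries $g/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $v\mapsto\sum_{e^+=v}w_ef_e$ has sum zero, and $G$ is connected. Working along a spanning tree, we find $u:E\to\HH$ with
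\[
\partial u(v)=\sum_{e^+=v}w_ef_e,\qquad v\in V.
\]
Let $W\ge1$ be an integer bounding all the $|w_e|$, and let $N\ge2W$. The vertex set of $G'$ is $V\times\{-W,\dots,N+W+1\}$.

Besides its regular children, each edge $e$ gets two more children. One lies at height $-W$ and carries $u_e/N$. The other lies at height $N+W+1$ and carries $-u_e/N$. Properties $(T_3)$, (a) and (b) hold.

For $v\in V$ and $-W\le j\le N+W$, add a root from $(v,j)$ to $(v,j+1)$. Let it carry the net amount which the children bring into $\{(v,i);i\le j\}$. Then $\partial f'=0$ at all heights up to $N+W$. At the top height, $\partial f'$ equals $\partial f(v)=0$. The graph $G'$ is connected, thanks to these roots and to the copy of $G$ at height $-W$.

Let $\chi(j)=\min(\max(j,0),N)$. Since $\partial f=0$, the root issued from $(v,j)$ carries $1/N$ times
\begin{multline*}
\partial u(v)+\sum_{e^+=v}\chi(j-w_e)f_e-\sum_{e^-=v}\chi(j)f_e\\
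=\sum_{e^+=v}\big[w_e+\chi(j-w_e)-\chi(j)\big]f_e.
\end{multline*}
The bracket vanishes for $W\le j\le N-W$. For the remaining $4W$ values of $j$, it is at most $2W$ in absolute value.

Finally, add two further roots with the same endpoints, carrying $g/N$ and $-g/N$. This gives (d), and $f'$ is still a flow. Both quantities in (c) are $O(1/N)$, so (c) holds for large $N$.
\end{proof}

\subsection{Proof of Theorem \ref{network}}
\step{The tower.} Start from $G_0$. At step $n\ge0$, apply Lemma \ref{floor} to $G_n$ with data $(w^n,g_n,\varepsilon_n)$. This gives $G_{n+1}$ and an integer $N_n$. We write $f_e$ for the value carried by an edge $e$ of any level. By (a) and (b), $f_e$ is the sum of the values carried by the children of $e$.

A relation $w$ on $E_p$ can thus be \emph{lifted} to a relation on $E_n$, $n\ge p$: give the value $w_e$ to the descendants of $e$, and $0$ to the edges which have no ancestor in $E_p$. Each level has countably many relations. By a diagonal enumeration, we can choose the data so that:
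\begin{itemize}
\item[-] every $g\in\HH$ equals $g_n$ for infinitely many $n$;
\item[-] every relation of every level has $w^n$ as its lift for infinitely many $n$.
\end{itemize}
We choose $\varepsilon_n$ after $w^n$ and $N_{n-1}$ are known, in such a way that
\begin{equation}\label{eps}
\varepsilon_{n+1}\le\varepsilon_n/2,\qquad(1+\|w^n\|_\infty)\,\varepsilon_n\to0,\qquad N_n\,\varepsilon_{n+1}\to0.
\end{equation}

\step{The capacities.} Put $M_e^\pm=\max_K(\pm f_e)\in[0,\|f_e\|]$. The sum of $M^\pm$ over the regular children of $e$ is exactly $M_e^\pm$. Hence the sum of $M^\pm$ over the descendants of $e$ in $E_p$ is nondecreasing in $p$. Let $m^\pm([e])$ be its limit. By Lemma \ref{floor}-c,
\begin{equation}\label{capacity}
m^\pm([e])\ge M_e^\pm,\qquad\sum_{e\in E_n}\big(m^\pm([e])-M_e^\pm\big)\le\sum_{p\ge n}\varepsilon_p\le2\varepsilon_n.
\end{equation}
These numbers are additive over children, so they define measures $m^\pm$ on $S$. The measures are finite, because $\sum_{e\in E_n}M_e^\pm\le\sum_{p<n}\varepsilon_p$. They are atomless, because $m^\pm([e])\le\varepsilon_n+2\varepsilon_{n+1}$ for $e\in E_{n+1}$.

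\step{The map from $K$ to $\FF$.} A strand whose root has level larger than $n$ has both ends above the same vertex of $V_n$. It follows that a finite signed measure $\theta$ is a circulation if and only if $(\theta([e]))_{e\in E_n}$ is a flow on $G_n$ for every $n$.

For $k\in K$, put $\theta^k([e])=f_e(k)$. This is additive over children and lies between $-m^-([e])$ and $m^+([e])$. It therefore defines an element $\theta^k$ of $\FF$. The map $k\mapsto\theta^k$ is affine. It is injective by Lemma \ref{floor}-d, since $\HH$ separates points.

The function $k\mapsto\int g\,d\theta^k$ is continuous when $g$ is a linear combination of indicators of sets $[e]$. Such functions are dense in $L^1(m^++m^-)$, and $|\theta^k|\le m^++m^-$. By uniform approximation, continuity holds for all bounded Borel $g$.

\step{Surjectivity.} Let $\theta\in\FF$ and write $\theta_e=\theta([e])$. For $e'\in E_{n+1}$, let $d_{e'}$ be the increment of the height $j\in J_n$ along $e'$. Since $(\theta_{e'})$ is a flow,
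\[
\sum_{e'\in E_{n+1}}d_{e'}\,\theta_{e'}=0.
\]
Now $d_{e'}=w^n_e$ for a regular child of $e$, $d_{e'}=0$ for the other children, and $d_{e'}=1$ for a root. Subtracting this identity from $\sum_ew_e^n\theta_e$ cancels the regular children. Hence
\[
\Big|\sum_{e\in E_n}w^n_e\theta_e\Big|\le(1+\|w^n\|_\infty)\sum_{e'\in E_{n+1}\text{ non-regular}}|\theta_{e'}|\le(1+\|w^n\|_\infty)(\varepsilon_n+4\varepsilon_{n+1}),
\]
by Lemma \ref{floor}-c and \eqref{capacity}. The right-hand side tends to $0$ by \eqref{eps}. Lifting a relation $w$ does not change $\sum w_e\theta_e$. Therefore $\sum w_e\theta_e=0$ for every relation of every level.

Any finite rational dependence between the $f_e$ can be rewritten as a relation on a single level, since both $f$ and $\theta$ are additive over children. The $f_e$ span $\HH$ over $\Q$, by Lemma \ref{floor}-d. So there is a $\Q$-linear map $t:\HH\to\R$ with $t(f_e)=\theta_e$ for all $e$.

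Let $g\in\HH$. For infinitely many $n$, some root $e\in E_{n+1}$ carries $g/N_n$. For these $n$, \eqref{capacity} gives
\[
t(g)=N_n\theta_e\le N_n\,m^+([e])\le\max_Kg+2N_n\varepsilon_{n+1}.
\]
By \eqref{eps}, $t(g)\le\max_Kg$. Lemma \ref{states} provides $k\in K$ with $\theta_e=f_e(k)$ for all $e$. This means that $\theta=\theta^k$.\qed

\subsection{Proof of Theorem \ref{plane}}
We adapt the classical fact that a divergence-free planar vector field has a stream function, which is constant along trajectories. Identify $\R^2$ with $\C$, and suppose that the conclusion fails.

By ergodic decomposition, $T$ preserves an ergodic probability measure $\PP$. By Poincar\'e's recurrence theorem, the common law of $\gamma_\omega(0)$ and $\gamma_\omega(1)$ is atomless. By (iii), two arcs which meet have a common endpoint. Consequently
\begin{equation}\label{avoid}
\text{any given arc $\gamma_{\omega_o}$, and any given point, is missed by almost every $\gamma_\omega$.}
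\end{equation}

\step{The stream function.} For a $C^1$ path $\gamma$ and a point $p$ not on it, let
\[
\Theta_\gamma(p)=\mathrm{Im}\int_\gamma\frac{dz}{z-p}
\]
be the increment of $\arg(z-p)$ along $\gamma$. If $\gamma$ is a graph over some line, it misses a half-line issued from $p$, and $|\Theta_\gamma(p)|\le2\pi$. By (i), each $\gamma_\omega$ splits into a bounded number of pieces on which the tangent turns by less than $\pi/2$, and these pieces are graphs. So $\Theta_\gamma(p)$ is bounded, uniformly in $p$ and over all subarcs $\gamma$ of the $\gamma_\omega$. By \eqref{avoid} and dominated convergence, the function
\[
U(p)=\int\Theta_{\gamma_\omega}(p)\,\PP(d\omega)
\]
is defined and continuous on $\C$, and tends to $0$ at infinity.

\step{The stream function vanishes.} Let $\chi$ be a path from $p$ to $p'$ which is either a straight segment or a subarc of some $\gamma_{\omega_o}$. Assume that almost every $\gamma_\omega$ misses $\chi$. For such an $\omega$, the map $(t,t')\mapsto\gamma_\omega(t)-\chi(t')$ has a continuous argument on the unit square. Comparing its values at the four corners gives
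\[
\Theta_{\gamma_\omega}(p')-\Theta_{\gamma_\omega}(p)=\Theta_\chi(\gamma_\omega(1))-\Theta_\chi(\gamma_\omega(0)).
\]
The function $\Theta_\chi$ is bounded, and $\gamma_\omega(1)$ and $\gamma_\omega(0)$ have the same law. Integrating in $\omega$, we get $U(p')=U(p)$.

By \eqref{avoid}, $U$ is thus constant on each arc $\gamma_\omega$. By (ii), this constant is a $T$-invariant function of $\omega$. So it takes a single value on a set $\Omega_o$ of full measure. Let $F$ be the closure of the union of the arcs $\gamma_\omega$, $\omega\in\Omega_o$. Then $U$ is constant on $F$. Taking straight segments for $\chi$, we see that $U$ is locally constant outside $F$. Hence $U$ is a continuous function on $\C$ with countable range. It is constant, and therefore zero.

\step{The contradiction.} Define a compactly supported complex measure $J$ by
\[
\int f\,dJ=\int\Big(\int_{\gamma_\omega}f\,dz\Big)\,\PP(d\omega).
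\]
The functions $1/|z|$ and $\log|z|$ are locally integrable in the plane. By Fubini's theorem, for Lebesgue-almost every $p$,
\[
\int\frac{J(dz)}{z-p}=\int\big(\log|\gamma_\omega(1)-p|-\log|\gamma_\omega(0)-p|\big)\,\PP(d\omega)+iU(p)=0.
\]
Applying $\partial/\partial\bar p$ in the sense of distributions, we obtain $J=0$.

On the other hand, by (iii), the unit tangent $\tau=\gamma_\omega'/|\gamma_\omega'|$ is a well-defined function on the union of the inner points of the arcs. Its graph is an analytic set. So $\tau$, extended by $0$, is universally measurable, and
\[
\int\bar\tau\,dJ=\int\mathrm{length}(\gamma_\omega)\,\PP(d\omega)>0.
\]
This contradicts $J=0$.\qed

\appendix
\section{A reminder about Loeper's maximum principle}

The maximum principle is due to Loeper \cite{Loe09}. We need its strong form, which comes out of the argument of Kim and McCann \cite{KM}; see also \cite[Chapter 12]{Vil}. We include the proof for completeness.

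\begin{lemma}\label{maxprinciple}
Assume $(H_1)$, $(H_2)$ and {\rm(MTW)}. Let $(y_t)$ be a $c$-segment focused at $x$, and let $x'\in A$. If $g(t)=c(x,y_t)-c(x',y_t)$ attains its maximum over $[0,1]$ at some $t_o\in(0,1)$, then $g$ is constant.
\end{lemma}

\begin{proof}
Decompose a vector $\eta$ into its component along $(D^2_{xy}c)^{\top}\xi$ and the orthogonal component. By (MTW) and compactness, this gives
\[
\MTW(\xi,\eta)\ge-C\,|\xi|\,|\eta|\,|\xi\cdot D^2_{xy}c\,\eta|\quad\text{on }A\times B,\text{ for all }\xi,\eta.
\]
Fix $t$, and let $(x_s)$ be the $c$-segment from $x$ to $x'$ focused at $y_t$. Put $k(s)=-\partial_{t'}^2c(x_s,y_{t'})|_{t'=t}$. Then
\[
g''(t)=k(1)-k(0),\qquad k'(0)=0,\qquad k''(s)=\MTW_{x_s,y_t}(\dot x_s,\dot y_t).
\]
Since $\nabla_yc(x_s,y_t)$ is affine in $s$, we also have $\dot x_s\cdot D^2_{xy}c(x_s,y_t)\,\dot y_t=-g'(t)$ for all $s$. It follows that $g''\ge-C'|g'|$ on $(0,1)$.

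As $g'(t_o)=0$, Gronwall's lemma yields $g'\ge0$ after $t_o$ and $g'\le0$ before $t_o$. So $t_o$ is also a minimum point, and $g$ is constant.
\end{proof}

\section{Power costs in the plane}\label{app-power}

Let $c=|x-y|^p/p$ with $p>0$ and $p\ne1,2$. Off the diagonal, $c$ is smooth and $D^2_{xy}c$ is invertible. Put $k=(p-2)/(p-1)$ and $w=\nabla_xc$. For a unit vector $\xi$,
\[
\xi\cdot D^2_{xx}c\,\xi=|w|^k+(p-2)\,|w|^{k-2}(w\cdot\xi)^2.
\]
Take $x_s=x+s\xi$, and define $y_t$ by $\nabla_xc(x,y_t)=w+t\xi^\perp$. The velocities satisfy the orthogonality condition in (MTW). When $|w|=1$, differentiating twice in $t$ gives, with $\tau=(w\cdot\xi^\perp)^2$,
\[
-\MTW=k\,\big[1+(k-2)\tau-p\,(1-\tau)(1+(k-4)\tau)\big].
\]
If $p<2$, then $k<0$ or $k>2$, and $\tau=1$ gives $-\MTW=k(k-1)>0$. If $p>2$, then $0<k<1$, and $\tau=\frac12$ gives $-\MTW=k\,[\,k/2+p(2-k)/4\,]>0$. In both cases (MTW) fails, so Theorem \ref{universal} applies.

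\end{document}
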